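# Denoising Score Matching with One Network for All Noise Levels: Precise Learning Curves at Every Polynomial Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the train and test errors of denoising score matching (DSM) for a single time-conditioned random features network trained jointly on many noise levels. George, Veiga and Macris obtained such curves for a separate network at each level, Gaussian data, $m\in\{1,\infty\}$ noise samples per data sample, and sample size $n$ and width $p$ proportional to the dimension $d$. We allow any time grid, any $m$, data satisfying a Poincaré inequality, and any $d\lesssim p\lesssim n\le \exp(o(d^{1/4}))$. The errors concentrate around deterministic values at rate $d^{-1/4}\log n$, and no Gaussian equivalence is assumed. For isotropic Gaussian data, the limit is given by an explicit finite system of equations. It shows that weight sharing moves the onset of memorization at a small time $t$ from $p\asymp n$ to $p\asymp n/t$ under noise prediction, and to $p\asymp n/t^2$ under score prediction.

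## 1 INTRODUCTION

A diffusion model generates data by undoing the gradual addition of noise. It needs the score of the noisy data at each noise level, and it learns these scores from finitely many examples. A network that fits its training objective too well learns the score of the training set instead. Knowing how large a network can be before this happens is a basic problem.

George, Veiga and Macris (2025), henceforth GVM, gave a solvable model of this effect. They computed the learning curves of a random features score and located the onset of memorization at $p=n$. Their model has an independent network for each time, and $n$ and $p$ grow linearly in $d$. In practice one network serves all times, so the noise levels compete for the same weights, and $n$ may be far larger than $d$. GVM list a time-dependent score among their open directions. This leads to our question: what are the learning curves of a shared network, and does the threshold $p=n$ survive?

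### 1.1 Main Contributions

We train one readout matrix on $L$ noise levels. Each neuron's activation may depend on the level.

- We give deterministic equivalents for the train and test errors at all levels, for general concentrated data (Theorem 3.2). The error bound is non-asymptotic and uniform in $L$ and $m$.
- For isotropic Gaussian data, we reduce them to equations for $L\times L$ matrices, valid at every polynomial scale with $d\lesssim p\lesssim n$ (Theorem 3.5). For Lipschitz activations, Theorems 3.2 and 3.6 of GVM concern the case $L=1$, $m\in\{1,\infty\}$, $n\asymp p\asymp d$. We also prove the concentration that GVM conjectured.
- We find the exact small-time memorization profile of both separate and shared networks (Theorem 3.8). The threshold $p=n$ persists at superlinear scales for separate networks, but not for shared ones.

### 1.2 Related Works

**Learning curves of diffusion models.** The closest works are GVM and Urfin et al. (2026a). The latter extend the curves to finite $m$, at a fixed time and with $n\asymp p\asymp d$. Both rely on a Gaussian equivalence principle. Other extensions treat manifold data and rank constraints (George and Macris, 2026a,b), conditional models (Kim and Lee, 2026), and training dynamics (Bonnaire et al., 2025). Kernel scores are studied by Latourelle-Vigeant et al. (2026) and Urfin et al. (2026b). Li et al. (2023) give upper bounds for random features with a time embedding. We know of no earlier exact curves for a random features score shared across times, or for one of finite width $p\gg d$.

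**Random features regression.** For supervised learning on the sphere, Mei and Montanari (2022) solved the proportional regime and Hu et al. (2024) the polynomial ones. Defilippis et al. (2024) give dimension-free equivalents under a Hanson–Wright type hypothesis on the features. Morisset et al. (2026) treat augmented samples through a $2\times2$ matrix fixed point, for feature maps with a bounded Lipschitz constant. Our feature map has a Lipschitz constant of order $\sqrt{p/d}$, and each sample contributes $Lm$ dependent feature vectors.

### 1.3 Our Techniques

**A resolvent lemma used twice.** We average over samples and over neurons in turn, as Defilippis et al. (2024) do. Both steps follow from Lemma A.4. Its proof builds on the concentration and leave-one-out method of Louart et al. (2018) and Louart and Couillet (2018). It needs no bound on the norm of the total covariance or on the block size. This is what gives access to polynomial scales and to arbitrary $L$ and $m$.

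**Contraction and convexity.** Our equations contract the metric of Thompson (1963). Louart and Couillet (2020) use a related semi-metric for the same purpose. For Gaussian data, we write the equations as gradients of a log-determinant and evaluate it degree by degree, in the spirit of Ghorbani et al. (2021).

**Notations.** The Euclidean or operator norm is $\|\cdot\|$, and the Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_1$. The $o$-th coordinate of $z$ is $z(o)$. The diagonal part of a matrix $Z$ is $\operatorname{diag}Z$. The $r$-th coefficient of $\sigma$ in the orthonormal Hermite basis is $\mu_r(\sigma)$.

## 2 PRELIMINARIES

### 2.1 Diffusion Models

Put $a_t=e^{-t}$ and $h_t=1-a_t^2$. For independent $x\sim P_0$ and $z\sim\mathcal N(0,I_d)$, let $P_t$ be the law of $y=a_tx+\sqrt{h_t}z$. Fix times $t_1,\dots,t_L>0$, and write $a_l,h_l$ for $a_{t_l},h_{t_l}$. A score estimate $s_l$ at level $l$ has errors

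$$\mathcal E_{{\rm test},l}=\tfrac1d\mathbb E\|s_l(y)-\nabla\log P_{t_l}(y)\|^2,\qquad \mathcal E_{{\rm pop},l}=\tfrac1d\mathbb E\|\sqrt{h_l}\,s_l(y)+z\|^2 .$$

Since $\mathbb E[z|y]=-\sqrt{h_l}\nabla\log P_{t_l}(y)$, we have (Vincent, 2011)

$$\mathcal E_{{\rm pop},l}=h_l\mathcal E_{{\rm test},l}+\tfrac1d\mathbb E\|z-\mathbb E[z|y]\|^2.\tag{1}$$

The last term does not depend on $s_l$. It equals $a_l^2$ when $P_0=\mathcal N(0,I_d)$.

### 2.2 Train Error and Memorization

Draw i.i.d. $x_1,\dots,x_n\sim P_0$ and independent standard Gaussian vectors $z_{ilj}$, $j\le m$. The train error is

$$\mathcal E_{{\rm train},l}=\frac1{dnm}\sum_{i,j}\big\|\sqrt{h_l}\,s_l(a_lx_i+\sqrt{h_l}z_{ilj})+z_{ilj}\big\|^2 .$$

For $m=\infty$, the average over $j$ is an expectation. The train error is then, up to an additive term independent of $s_l$, a normalized squared distance to the score of the noised training set (GVM, Lemma 3.5). Following GVM, we read a small value as memorization. For comparison, the exact score of $\mathcal N(0,I_d)$ has expected train error $a_l^2$, which tends to $1$ as $t_l\to0$.

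### 2.3 Shared Random Features Model

Let $W$ have i.i.d. rows $w_1,\dots,w_p\sim\mathcal N(0,I_d/d)$. Neuron $k$ has a type $e(k)\in\{1,\dots,M\}$, and $p_e$ neurons have type $e$. Type $e$ uses the activation $\sigma_{el}$ at level $l$. The network is

$$\sqrt{h_l}\,s_l(y)=A\,\big(\sigma_{e(k)l}(\langle w_k,y\rangle)\big)_{k\le p},\qquad A\in\mathbb R^{d\times p}.$$

Both $W$ and $A$ are common to all levels. For example, a type may specify a time-dependent gain and bias applied to a ReLU. Given weights $\pi_l>0$, let $\hat A$ minimize

$$\mathcal L(A)=\sum_l\pi_l\,\mathcal E_{{\rm train},l}+\frac\lambda d\|A\|_F^2.\tag{2}$$

For $L=M=1$ and $\pi_1=1$, this is the loss of GVM after rescaling $A$.

## 3 MAIN RESULTS

All errors in this section are evaluated at $\hat A$. Put $d_*=\min(d,p_1,\dots,p_M)$.

**Assumption 3.1.** The following hold for a constant $C_0$.

1. We have $\|\mathbb Ex\|\le C_0$, and $x$ is a $C_0$-Lipschitz function of a random vector $\xi^0$. This vector has a density and satisfies the Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ for all locally Lipschitz $f$.
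2. Each $\sigma_{el}$ is $C_0$-Lipschitz, and $|\sigma_{el}(0)|\le C_0$.
3. We have $\sum_l\pi_l\le C_0$, $\lambda\ge1/C_0$, $p\le C_0n$ and $1\le\log n\le d_*^{1/4}$.

The first condition covers centered Gaussians with any bounded covariance, including the subspace data of GVM. It also covers centered Lipschitz images of such Gaussians.

### 3.1 General Data

Let $m<\infty$ and $N=Lm$. The vector $\xi=(\xi^0,(z_{lj})_{l,j})$ describes one sample and its noisy copies $y_{lj}=a_lx+\sqrt{h_l}z_{lj}$. Let $\mathcal H$ be the space of square-integrable $\mathbb R^N$-valued functions of $\xi$. Define elements of $\mathcal H$ and operators on it by

$$f_{w,e}=\big(\sqrt{\pi_l/m}\,\sigma_{el}(\langle w,y_{lj}\rangle)\big)_{l,j},\qquad g_o=\big(\sqrt{\pi_l/m}\,z_{lj}(o)\big)_{l,j},\qquad T_e=\mathbb E_w[f_{w,e}f_{w,e}^*].$$

An $N\times N$ matrix acts on $\mathcal H$ pointwise. The partial trace $\operatorname{Tr}_\xi$ sends the operator $ff'^*$ to the matrix $\mathbb E_\xi[f(\xi)f'(\xi)^T]$.

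View $u,v\in[0,1]^L$ as diagonal $N\times N$ matrices that are constant within each level. Consider the following equations for an $N\times N$ matrix $K\succeq0$ and numbers $\kappa_e\ge0$:

$$\begin{gathered}
\Theta=\big((I+u)^{-1}+K\big)^{-1}+v,\qquad T=\sum_e\frac{p_eT_e}{\lambda+\kappa_e},\qquad G=(T+\Theta^{-1})^{-1},\\
K=\frac1n\operatorname{Tr}_\xi[T-TGT],\qquad \kappa_e=\operatorname{tr}(T_eG).
\end{gathered}\tag{3}$$

**Theorem 3.2.** *Under Assumption 3.1, the system (3) has exactly one solution. Set $\Phi(u,v)=\frac1d\sum_o\langle g_o,Gg_o\rangle$. For every $\eta\in[0,1]^L$,*

$$\mathbb E\Big|\sum_l\eta_l\big(\pi_l\mathcal E_{{\rm train},l}-\partial_{u_l}\Phi(0,0)\big)\Big|+\mathbb E\Big|\sum_l\eta_l\big(\pi_l\mathcal E_{{\rm pop},l}-\partial_{v_l}\Phi(0,0)\big)\Big|\le\frac{C\log n}{d_*^{1/4}},$$

*where $C$ depends only on $C_0$.*

The proof is in Appendix B. The test errors follow from (1).

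**Remark 3.3.** The constant does not depend on $L$, $m$ or the times. The grid may therefore be arbitrarily fine.

**Remark 3.4.** The proof shows that the minimum of (2) matches that of a population loss whose residuals are weighted by $(I+K)^{-1}$. Large eigenvalues of $K$ mark the combinations of noisy copies that the network fits sample by sample. At $u=v=0$, (3) gives

$$\operatorname{tr}\big[K(I+K)^{-1}\big]=\frac1n\sum_e\frac{p_e\kappa_e}{\lambda+\kappa_e}<\frac pn .$$

All levels thus share one budget of size $p/n$.

### 3.2 Gaussian Data at Every Polynomial Scale

Let $P_0=\mathcal N(0,I_d)$. Fix $L$, $M$, the times, the weights, Lipschitz activations, $\lambda>0$ and $m\in\mathbb N\cup\{\infty\}$. Let $d\to\infty$ with $\log n=o(d^{1/4})$ and

$$\frac{p_e}p\to\omega_e>0,\qquad\frac pn\to\gamma\in[0,\infty),\qquad\frac{r!\,p}{d^r}\to\psi_r\in[0,\infty]\ \ (r\ge0),\qquad\psi_1>0 .$$

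Let $a$ and $h$ be the diagonal matrices with entries $a_l$ and $h_l$. With $\mathsf z\sim\mathcal N(0,1)$, define vectors in $\mathbb R^L$ by

$$b_{re}=\big(\sqrt{\pi_l}\,\mu_r(\sigma_{el})\big)_l,\qquad\chi_e(s)=\big(\sqrt{\pi_l}\,\mathbb E\sigma_{el}'(s\mathsf z)\big)_l .$$

If $\psi_1=\infty$, assume that every $\chi_e(s)$, $s>0$, lies in the span of $b_{11},\dots,b_{1M}$. This holds if these vectors span $\mathbb R^L$, or if all activations are multiples of ReLU.

The unknowns are now $L\times L$ matrices $K^\parallel,K^\perp\succeq0$, with $K^\perp$ diagonal, and numbers $\kappa_e\ge0$. With $1/\infty=0$, set

$$\Theta^\bullet=\big((I+u)^{-1}+K^\bullet\big)^{-1}+v\quad(\bullet=\parallel,\perp),\qquad Y=\tfrac1m\operatorname{diag}\Theta^\parallel+\big(1-\tfrac1m\big)\Theta^\perp,$$

$$H_r=a^r\Theta^\parallel a^r+(I-a^{2r})Y,\qquad V_r=\sum_e\frac{\omega_eb_{re}b_{re}^T}{\lambda+\kappa_e},\qquad Z_r=V_r(I+\psi_rH_rV_r)^{-1}.$$

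Summing over those $r$ with $\psi_r<\infty$, the equations are

$$K^\perp=\frac\gamma m\sum_r(I-a^{2r})\operatorname{diag}Z_r,\qquad K^\parallel=K^\perp+\gamma\sum_ra^rZ_ra^r,\qquad\kappa_e=\sum_rb_{re}^T(H_r^{-1}+\psi_rV_r)^{-1}b_{re}.\tag{4}$$

**Theorem 3.5.** *In this setting, (4) has exactly one solution. Define*

$$\mathcal Q(\zeta)=\zeta^Ta\Theta^\parallel a\zeta+\sum_lY_{ll}\big(\sqrt{\pi_l}+\sqrt{h_l}\zeta_l\big)^2,$$

$$\Phi_\infty(u,v)=\min_{\beta\in\mathbb R^M}\Big\{\mathcal Q\Big(\sum_e\beta_eb_{1e}\Big)+\sum_e\frac{(\lambda+\kappa_e)\beta_e^2}{\psi_1\omega_e}\Big\}.\tag{5}$$

*Then, in $L^1$, we have $\min\mathcal L\to\Phi_\infty(0,0)$ and, for every $l$,*

$$\mathcal E_{{\rm train},l}\to\varepsilon_{{\rm train},l}:=\frac{\partial_{u_l}\Phi_\infty(0,0)}{\pi_l},\qquad\mathcal E_{{\rm test},l}\to\varepsilon_{{\rm test},l}:=\frac1{h_l}\Big(\frac{\partial_{v_l}\Phi_\infty(0,0)}{\pi_l}-a_l^2\Big).$$

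The derivatives are taken from the right. The proof is in Appendix C.

**Remark 3.6.** Take $L=M=\pi_1=1$, $m=\infty$, $u=v=0$ and $n\asymp p\asymp d$. Then (4) is the system in Appendix B of GVM at $\psi_D=1$, $q=0$, $z=-\lambda$. Their $\zeta_1,\zeta_2,\zeta_4$ are our $(\lambda+\kappa)^{-1}$, $(1+K^\parallel)^{-1}$ and $(1+\psi_1H_1V_1)^{-1}$.

Between integer powers of $d$, the curves of the original GVM model have a closed form.

**Corollary 3.7.** *Let $L=M=\pi_1=1$, $m=\infty$, $\gamma>0$ and $d^{r_*}\ll p\ll d^{r_*+1}$ for an integer $r_*\ge1$. Let the activation be non-affine with $\mu_1\ne0$. Put*

$$B=\sum_{r>r_*}a^{2r}\mu_r^2,\qquad S=\sum_{r>r_*}(1-a^{2r})\mu_r^2 .$$

*Let $\theta\in(0,1)$ solve $(1-\theta)(\lambda+S+\theta B)=\gamma\theta B$, and put $\tau=(1-\theta)^2/\gamma$. Then*

$$\varepsilon_{\rm test}=\frac{a^2}{(h+a^2\theta)^2}\Big[a^2(1-\theta)^2+\frac{\tau(1+S/B)}{1-\tau}\Big],\qquad\varepsilon_{\rm train}=\frac{a^2}{(h+a^2\theta)^2}\Big[a^2\theta^2+h\,\frac{\theta^2+\tau S/B}{1-\tau}\Big].$$

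### 3.3 Weight Sharing and Memorization

Take $m=\infty$ and $\sigma_{el}=h_l^{1/2-\nu}\varrho_{el}$, where $\nu<1$ and the $\varrho_{el}$ are fixed, Lipschitz and non-affine. The score is then $h_l^{-\nu}$ times a network with activations $\varrho_{el}$. Thus $\nu=0$ is score prediction and $\nu=1/2$ is noise prediction.

After the limit $d\to\infty$, we let $t_1\to0$. The other times and the weights stay fixed. We take $0<\lambda=o(h_1^{2-2\nu})$, so that the ridge has no effect in the limit.

**Theorem 3.8.** *Let $d^{r_*}\ll p\ll d^{r_*+1}$ for an integer $r_*\ge1$. Suppose the vectors $(\mu_r(\varrho_{el}))_l$, $e\le M$, span $\mathbb R^L$ for $r=1$ and for some $r>r_*$.*

*(i) Separate network. If $L=M=1$ and $\gamma$ is fixed, then*

$$\varepsilon_{{\rm train},1}\to\Big(1+\frac{(\gamma-1)_+}{\bar r}\Big)^{-1},\qquad\bar r=\frac{\sum_{r>r_*}r\,\mu_r(\varrho_{11})^2}{\sum_{r>r_*}\mu_r(\varrho_{11})^2}.$$

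*(ii) Shared network. If $L\ge2$ and $\gamma h_1^{2-2\nu}\to\bar\gamma\in(0,\infty)$, then*

$$\varepsilon_{{\rm train},1}\to\Big(1+\frac{\pi_1\bar\gamma}{(\Xi^{-1})_{11}}\Big)^{-2}.$$

*Here, with $a_1$ set to $1$,*

$$\Xi_{ll'}=\sum_e\frac{\omega_e}{S_e}\sum_{r>r_*}(a_la_{l'})^r\mu_r(\varrho_{el})\mu_r(\varrho_{el'}),\qquad S_e=\sum_{l\ge2}\pi_lh_l^{1-2\nu}\sum_{r>r_*}(1-a_l^{2r})\mu_r(\varrho_{el})^2 .$$

*(iii) If $L\ge2$ and $\gamma h_1^{2-2\nu}\to0$, then $\liminf\varepsilon_{{\rm train},1}\ge1$. This part needs only the hypotheses of Theorem 3.5 and $p=o(d^{r_*+1})$, and allows any $\lambda>0$. In particular, it holds when $n\asymp p\asymp d$.*

Corollary 3.7 and Theorem 3.8 are proved in Appendix D. The theorem describes three regimes at a small time.

- **$p<n$.** Neither network fits the training set better than the exact score does.
- **$n\ll p\ll nh_1^{-(2-2\nu)}$.** A separate network memorizes, while a shared one does not.
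- **$p/n$ of order $h_1^{-(2-2\nu)}$.** The shared network starts to memorize, and its train error falls to zero as $\bar\gamma$ grows.

The cause is the quantity $S_e$. Noise at each level acts as a ridge penalty on the readout. In a separate network this penalty fades as $t_1\to0$. In a shared network the other levels keep it of order one.

## 4 DISCUSSION AND FUTURE WORK

Joint training couples the noise levels through a single matrix $K$ and one effective ridge per neuron type. This coupling changes the order of the width needed to memorize, and makes that order depend on the output parametrization.

Our results have limits. They require Lipschitz activations, $p=O(n)$, and a ridge bounded away from zero as $d\to\infty$. Large $p/n$ and small $\lambda$ are reached only by a second limit. We do not expect the exponent $1/4$ to be optimal. For general data, (3) involves population operators that we have not diagonalized. Finally, Theorem 3.8 concerns the fitted score. Whether the backward process actually returns training samples is a separate question, which we leave open.

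# Supplementary Materials

In Appendices A and B, the constants $C,c>0$ depend only on the constants in the hypotheses.

## A AUXILIARY LEMMAS

Call a random vector *Poincaré* if it satisfies the conditions on $\xi^0$ in Assumption 3.1. Standard Gaussian vectors are Poincaré. By tensorization, so are concatenations of independent Poincaré vectors. The first three lemmas are elementary.

**Lemma A.1.** *For a locally Lipschitz function $f$ of a Poincaré vector and $q\ge2$, we have $\|f-\mathbb Ef\|_{L^q}\le Cq\|\nabla f\|_{L^q}$.*

*Proof.* By truncation and translation, assume $f$ is bounded with median $0$. Each of $f_\pm$ vanishes with probability at least $1/2$. Hence

$$\mathbb Ef_\pm^q\le2\operatorname{Var}(f_\pm^{q/2})\le\tfrac{q^2}2\,\mathbb E\big[f_\pm^{q-2}\|\nabla f\|^2\big].$$

Hölder's inequality gives $\|f_\pm\|_{L^q}\le q\|\nabla f\|_{L^q}$. Finally, $\|f-\mathbb Ef\|_{L^q}\le2\|f\|_{L^q}$. ∎

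For positive semidefinite operators, write $K\sim_\tau K'$ if $e^{-\tau}K\preceq K'\preceq e^\tau K$. This relation is preserved by sums, inverses, congruences, expectations and partial traces. The least such $\tau$ is the Thompson distance. On $\{cI\preceq K\preceq CI\}$, it is equivalent to the distance in operator norm, with dimension-free constants.

**Lemma A.2.** *Let $B\succ0$, $0\preceq K,K'\preceq C_1B$, and $K\sim_\tau K'$ with $\tau\le C$. Then $B+K\sim_{(1-c)\tau}B+K'$.*

*Proof.* With $\vartheta=C_1/(1+C_1)$, we have $B+K'\preceq B+e^\tau K\preceq(1+\vartheta(e^\tau-1))(B+K)$. The function $\log(1+\vartheta(e^\tau-1))$ is convex, vanishes at $0$, and is less than $\tau$ for $\tau>0$. So it is at most $(1-c)\tau$ on $[0,C]$. Now exchange $K$ and $K'$. ∎

**Lemma A.3.** *Let $\ell$ be a strictly convex quadratic with minimizer $\hat\theta$. Let $q$ be the squared norm of an affine map, with $\nabla^2q\preceq b\nabla^2\ell$. For $s>0$, put $\Delta_s=s^{-1}(\min(\ell+sq)-\min\ell)$. Then*

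$$\Delta_s\le q(\hat\theta)\le(1+sb)\Delta_s .$$

*Proof.* Evaluating at $\hat\theta$ gives the first inequality. If $\ell(\theta)-\min\ell=x^2$ with $x\ge0$, then $q(\theta)^{1/2}\ge q(\hat\theta)^{1/2}-\sqrt b\,x$. The minimum over $x$ of $x^2+s(q(\hat\theta)^{1/2}-\sqrt b\,x)_+^2$ is $sq(\hat\theta)/(1+sb)$. ∎

**Lemma A.4.** *Let $\xi_1,\dots,\xi_n$ be independent Poincaré vectors. Let $X_i=X_i(\xi_i)$ be linear maps from $\mathbb R^N$ to a separable Hilbert space. Assume that:*

- *each column $X_{i\alpha}$ is $\epsilon\sqrt{\varpi_\alpha}$-Lipschitz in $\xi_i$, with $\mathbb E\|X_{i\alpha}\|^2\le\varpi_\alpha$ and $\sum_\alpha\varpi_\alpha\le C$;*
- *each $X_i$ has the same law as at least $\epsilon^{-2}$ of $X_1,\dots,X_n$;*
- *$\delta:=\epsilon\log(3n)\le C$.*

*Let $\Lambda\succeq I/2$ be a deterministic bounded operator. Put $R=(\Lambda+\sum_iX_iX_i^*)^{-1}$. Define $R_i$ by omitting the $i$-th term, and put $\Gamma_i=X_i^*R_iX_i$. For deterministic matrices $0\preceq K_i\preceq CI$, let*

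$$Q(K)=\Big(\Lambda+\sum_i\mathbb E[X_i(I+K_i)^{-1}X_i^*]\Big)^{-1},\qquad\delta'=\max_i\|K_i-\mathbb E[X_i^*Q(K)X_i]\| .$$

*Then $\operatorname{Var}\langle x,Rx\rangle\le C\epsilon^2\|x\|^4$ for all $x$, and for all $i$,*

$$\|\mathbb ER-Q(K)\|+\|\mathbb ER_i-Q(K)\|+(\mathbb E\|\Gamma_i-K_i\|^2)^{1/2}\le C(\delta+\delta').$$

*The constants do not depend on $N$ or $\|\Lambda\|$.*

*Proof.* **Concentration.** The map $X=[X_1,\dots,X_n]$ is $C\epsilon$-Lipschitz in Frobenius norm. We have $\|R\|\le2$, $\|RX\|\le\sqrt2$, and

$$R-R'=R\,[(X'-X)X'^*+X(X'-X)^*]\,R' .$$

So $R$, and likewise $R_i$, is $C\epsilon$-Lipschitz in operator norm. This gives the variance bound.

The gradient of $(\Gamma_i)_{\alpha\alpha'}=\langle X_{i\alpha},R_iX_{i\alpha'}\rangle$ has norm at most

$$C\epsilon\,(\sqrt{\varpi_\alpha}+\|X_{i\alpha}\|)(\sqrt{\varpi_{\alpha'}}+\|X_{i\alpha'}\|).$$

Let $2\le q\le8\log(3n)$. Lemma A.1 gives

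$$\big\|\,\|X_{i\alpha}\|\,\big\|_{L^{2q}}\le C\sqrt{\varpi_\alpha}.\tag{6}$$

A second application bounds the $L^q$ deviation of $(\Gamma_i)_{\alpha\alpha'}$ by $Cq\epsilon\sqrt{\varpi_\alpha\varpi_{\alpha'}}$. Put $K_i^\circ=\mathbb E\Gamma_i$. Minkowski's inequality in $L^{q/2}$ yields

$$\big\|\,\|\Gamma_i-K_i^\circ\|_F\big\|_{L^q}\le Cq\epsilon.\tag{7}$$

By Markov's inequality, $\Omega_i=\{\|\Gamma_i-K_i^\circ\|\le C\delta\}$ has probability at least $1-n^{-2}$.

**Removing one block.** The Woodbury formula gives

$$X_i^*R_i=(I+\Gamma_i)X_i^*R,\qquad R_i-R=RX_i(I+\Gamma_i)X_i^*R .$$

Let $D_i=\mathbb E(R_i-R)\succeq0$. On $\Omega_i$ we have $\|\Gamma_i\|\le C$, and $R_i-R\preceq2I$ always. Therefore

$$\sum_iD_i\preceq C\,\mathbb E[RXX^*R]+2n^{-1}I\preceq CI .$$

Blocks with the same law have the same $D_i$, so $\|D_i\|\le C\epsilon^2$.

**The mean.** Put $\Theta_i=(I+K_i^\circ)^{-1}$, $S_i=\mathbb E[X_i\Theta_iX_i^*]$ and $Q^\circ=Q(K^\circ)$. By independence, $S_i\mathbb ER_i=\mathbb E[X_i\Theta_i(I+\Gamma_i)X_i^*R]$. The resolvent identity then gives

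$$Q^\circ-\mathbb ER=Q^\circ\sum_i\mathbb E[X_i\Theta_i(K_i^\circ-\Gamma_i)X_i^*R]+Q^\circ\sum_iS_iD_i.\tag{8}$$

Fix a unit vector $x$ and put $x'=Q^\circ x$. We have

$$\sum_i\langle x',S_ix'\rangle\le\langle x,Q^\circ x\rangle\le2,\qquad\sum_i\|X_i^*Rx\|^2\le\langle x,Rx\rangle\le2 .$$

Evaluate the quadratic form of (8) at $x$ and apply Cauchy–Schwarz. The square of the first term is at most

$$2\sum_i\mathbb E\|(K_i^\circ-\Gamma_i)\Theta_iX_i^*x'\|^2\le C\delta^2\sum_i\langle x',S_ix'\rangle+C\epsilon^2\sum_i\mathbb P(\Omega_i^c)^{1/2}\le C\delta^2 .$$

On $\Omega_i$ we used $\Theta_i^2\preceq\Theta_i$. On $\Omega_i^c$ we used Hölder's inequality with (6) and (7) in $L^8$. The square of the second term is at most

$$2\sum_i\langle D_ix,S_iD_ix\rangle\le C\epsilon^2\sum_i\langle x,D_ix\rangle\le C\epsilon^2 .$$

Thus $\|\mathbb ER-Q^\circ\|\le C\delta$, and the same bound holds for $\mathbb ER_i$.

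**Stability.** Consider the map $K\mapsto(\mathbb E[X_i^*Q(K)X_i])_i$ on $\{0\preceq K_i\preceq CI\}$, with $C$ large. If $I+K_i\sim_\tau I+K_i'$ for all $i$, then $Q(K)\sim_\tau Q(K')$. By Lemma A.2, the map contracts the largest Thompson distance between the matrices $I+K_i$ by a factor $1-c$.

The map moves $K$ by at most $C\delta'$. Since $K_i^\circ=\mathbb E[X_i^*(\mathbb ER_i)X_i]$, it moves $K^\circ$ by at most $C\delta$. Hence $K$ and $K^\circ$ are within $C(\delta+\delta')$ of each other, and so are $Q(K)$ and $Q^\circ$. Together with (7), this proves the lemma. ∎

## B PROOF OF THEOREM 3.2

Dividing the activations by $\sqrt\lambda$ and $\kappa_e$ by $\lambda$, we may assume $\lambda=1$. Assumption 3.1 gives $\mathbb E[y_{lj}y_{lj}^T]\preceq CI$. Hence $\operatorname{tr}T_e\le C$, and $w\mapsto f_{w,e}\in\mathcal H$ is $C$-Lipschitz. Also $\|g_o\|\le C$ and $n\ge d_*/C_0$. In this appendix, $\delta=d_*^{-1/2}\log n$.

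### B.1 The Fixed Point

**Lemma B.1.** *The system (3) has a unique solution, and $\|K\|+\max_e\kappa_e\le C$. The functions $s\mapsto\Phi(s\eta,0)$ and $s\mapsto\Phi(0,s\eta)$ have first and second derivatives bounded by $C$ on $[0,1]$.*

*Proof.* Let $\Psi(K,\kappa)=(\hat K,\hat\kappa)$ be the right-hand sides in the second line of (3). Suppose $K\succeq-I/4$ and $\kappa_e\ge-1/2$. Then $G\preceq\Theta\preceq5I$, $\operatorname{tr}T\le Cp$, and $0\preceq T-TGT\preceq T$. So the outputs are nonnegative and bounded by a constant. For any sufficiently large constant $C_1$, the map $\Psi$ therefore sends

$$\mathcal D=\{-I/4\preceq K\preceq C_1I,\ \ -1/2\le\kappa_e\le C_1\}$$

into its interior. Every solution of (3) lies in $\mathcal D$.

Measure distance in $\mathcal D$ by the largest of the Thompson distances between the matrices $(I+u)^{-1}+K$ and between the numbers $1+\kappa_e$. For two points at distance $\tau$, we have $\Theta\sim_\tau\Theta'$ and $T\sim_\tau T'$, hence $G\sim_\tau G'$. The formula

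$$\langle f,(T-TGT)f\rangle=\min_{f_1+f_2=f}\big\{\langle f_1,Tf_1\rangle+\langle f_2,\Theta^{-1}f_2\rangle\big\}$$

gives $\hat K\sim_\tau\hat K'$. Likewise $\hat\kappa_e\sim_\tau\hat\kappa_e'$. By Lemma A.2, $\Psi$ is a contraction with factor $1-c$. This gives existence and uniqueness.

For smoothness, equip $(K,\kappa,u,v)$ with the maximum of the operator and sup norms. Make a complex perturbation of norm at most a small constant $\rho$. Then $\Theta^{-1}$ moves by at most $C\rho$, and each $(1+\kappa_e)^{-1}$ moves by a relative amount at most $C\rho$. Since $G^{1/2}TG^{1/2}\preceq I$, Cauchy–Schwarz shows that the change $\Delta T$ satisfies $\|G^{1/2}\Delta T\,G^{1/2}\|\le C\rho$.

A Neumann series thus defines the perturbed $G$, with norm at most $10$. Moreover, $\hat K=n^{-1}\operatorname{Tr}_\xi[TG\Theta^{-1}]$ and $\|T\|_1\le Cp$. So $\Psi$ and $\langle g_o,Gg_o\rangle$ are holomorphic and bounded by $C$ on this neighborhood. Cauchy's estimates bound their first and second derivatives by $C$.

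At the fixed point, the contraction property bounds $D_{K,\kappa}\Psi$ by $1-c$ in the infinitesimal norm of the metric. That norm is uniformly equivalent to ours, so $\|(I-D_{K,\kappa}\Psi)^{-1}\|\le C$. Apply the implicit function theorem and differentiate twice. ∎

### B.2 The Minimum of a Perturbed Loss

Define $\mathcal L_{u,v}=\mathcal L+\sum_l\pi_l(u_l\mathcal E_{{\rm train},l}+v_l\mathcal E_{{\rm pop},l})$, as a function of $A$.

**Lemma B.2.** *For all $u,v\in[0,1]^L$, we have $\mathbb E|\min\mathcal L_{u,v}-\Phi(u,v)|\le C\delta$.*

*Proof.* Replace $\pi_l$ by $\pi_l(1+u_l)$, $v_l$ by $v_l/(1+u_l)$, and $K$ by $(I+u)^{1/2}K(I+u)^{1/2}$. This reduces both the loss and (3) to the case $u=0$. Let $K,\kappa,\Theta,T,G$ be given by (3). Then $cI\preceq\Theta\preceq2I$.

Let $F:\mathbb R^p\to\mathcal H$ have columns $f_k=f_{w_k,e(k)}$. Put $G_F=(FF^*+\Theta^{-1})^{-1}$ and

$$\mathcal K(F)=\frac1n\operatorname{Tr}_\xi\big[F(I+F^*\Theta F)^{-1}F^*\big].$$

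The operator in brackets equals $FF^*G_F\Theta^{-1}=\Theta^{-1}-\Theta^{-1}G_F\Theta^{-1}$. Adding any column to $F$ changes $G_F$ by a rank-one operator of norm at most $2$. Hence

$$\text{adding a column changes }\mathcal K\text{ by at most }C/n\text{ in trace norm.}\tag{9}$$

**Averaging over neurons.** Apply Lemma A.4 to the $p$ one-column blocks $f_k$, viewed as functions of $\sqrt d\,w_k$. Take $\Lambda=\Theta^{-1}$, $\epsilon=Cd_*^{-1/2}$ and $K_k=\kappa_{e(k)}$. Then $Q=G$, and $\delta'=0$ by (3). We obtain

$$\mathbb E|\langle g_o,(G_F-G)g_o\rangle|\le C\delta.\tag{10}$$

Let $G_k$ be $G_F$ with column $k$ removed. Then

$$FF^*G_F=\sum_k\frac{f_kf_k^*G_k}{1+\langle f_k,G_kf_k\rangle}.$$

By Lemma A.4 and (6), replacing a denominator by $1+\kappa_{e(k)}$ costs at most $C\delta$ in expected trace norm. Also $\mathbb E[f_kf_k^*G_k]=T_{e(k)}\mathbb EG_k$ and $\|\mathbb EG_k-G\|\le C\delta$. Therefore $\|\mathbb E[FF^*G_F]-TG\|_1\le Cp\delta$, which gives $\|\mathbb E\mathcal K(F)-K\|\le C\delta$.

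The Efron–Stein inequality, summed over entries, and (9) give $\mathbb E\|\mathcal K(F)-\mathbb E\mathcal K(F)\|_F^2\le Cp/n^2$. Thus

$$\mathbb E\|\mathcal K(F)-K\|\le C\delta.\tag{11}$$

**Averaging over samples.** For Gaussian matrices, $\mathbb P(\sqrt d\|W\|>\sqrt d+\sqrt p+x)\le e^{-x^2/2}$ (Davidson and Szarek, 2001). So the event $\Omega=\{\|W\|\le2+2\sqrt{p/d}\}$ fails with probability at most $e^{-(p+d)/2}$. Condition on $W\in\Omega$. Then $\|W\|_F^2\le\min(p,d)\|W\|^2\le Cp$.

The loss is the average, over the rows $\theta$ of $A$, of

$$\ell_o(\theta)=\|\theta\|^2+\frac1n\sum_i\|(F\theta+g_o)(\xi_i)\|^2+\|v^{1/2}(F\theta+g_o)\|^2 .$$

Fix $o$ and put $\tilde F=[F,g_o]$. Define $X_i:\mathbb R^N\to\mathbb R^{p+1}$ by $X_i^*x=n^{-1/2}(\tilde Fx)(\xi_i)$. Its column $(l,j)$ has squared Lipschitz constant at most

$$C\,\frac{\pi_l}m\,\frac{1+\|W\|^2}n\le\frac{C\pi_l}{m\,d_*},$$

and second moment at most $C(\pi_l/m)(p+\|W\|_F^2)/n\le C\pi_l/m$.

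Apply Lemma A.4 with $\Lambda=I+\tilde F^*v\tilde F$, $\epsilon=Cd_*^{-1/2}$ and $K_i=K$. Here $Q=(I+\tilde F^*\Theta\tilde F)^{-1}$ and $\mathbb E[X_i^*QX_i]=\mathcal K(\tilde F)$. By (9), $\delta'\le\|\mathcal K(F)-K\|+C/n$.

By the Schur complement formula, the last diagonal entries of $R$ and $Q$ are

$$\frac1{1+\min\ell_o}\qquad\text{and}\qquad\frac1{1+\langle g_o,G_Fg_o\rangle}.$$

Given $W$, their difference has $L^2$ norm at most $C(\delta+\delta')$. The second denominator is bounded. The first is at most $1+\ell_o(0)$, which is independent of $W$ and bounded in $L^2$. Cauchy–Schwarz gives

$$\mathbb E\big[\,|\min\ell_o-\langle g_o,G_Fg_o\rangle|\ \big|\ W\big]\le C(\delta+\delta').$$

Outside $\Omega$, the left side is at most $C$. Integrate over $W$, use (10) and (11), and average over $o$. ∎

### B.3 Train and Test Errors

Take $s=d_*^{-1/4}$. Let $q$ be either $\sum_l\eta_l\pi_l\mathcal E_{{\rm train},l}$ or $\sum_l\eta_l\pi_l\mathcal E_{{\rm pop},l}$, and let $\Phi'$ be the corresponding directional derivative at $(0,0)$. Define $\Delta_s$ as in Lemma A.3, with $\ell=\mathcal L$. Lemmas B.1 and B.2 give

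$$\mathbb E|\Delta_s-\Phi'|\le C(s+\delta/s)\le Cd_*^{-1/4}\log n,\qquad\mathbb E\Delta_s\le C.\tag{12}$$

**Train error.** Lemma A.3 applies with $b=1$, and (12) proves the claim.

**Test error.** Condition on $W\in\Omega$. Let $\bar X_i$ consist of the first $p$ rows of $X_i$, so that $\sum_i\mathbb E[\bar X_i\bar X_i^T]=F^*F$. Put $U_i=\bar X_i\bar X_i^T\mathbf 1\{\|\bar X_i\|_F^2\le C_2\}$. By (6) at the largest exponent, a large constant $C_2$ ensures $\mathbb E\|\bar X_i\bar X_i^T-U_i\|\le1/n$. So $\Sigma=\sum_i\mathbb EU_i\succeq F^*F-I$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Suppose independent positive semidefinite $p\times p$ matrices have norms at most $\rho$ and means summing to $I$. Then their sum is at least $I/2$, except with probability at most $pe^{-1/(8\rho)}$.

Let $b_0=C\log n\ge1$. Apply this bound to the $U_i$, together with $b_0I$ split into small deterministic pieces, all conjugated by $(\Sigma+b_0I)^{-1/2}$. We may take $\rho=C_2/b_0$. With probability at least $1-n^{-4}$,

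$$b_0\Big(I+\sum_i\bar X_i\bar X_i^T\Big)\succeq b_0I+\sum_iU_i\succeq\tfrac12(\Sigma+b_0I)\succeq\tfrac12F^*F .$$

On this event, Lemma A.3 applies with $b=2b_0$ and gives $|q(\hat A)-\Delta_s|\le Cs\Delta_s\log n$.

In all cases, $0\le\Delta_s\le q(\hat A)\le C(1+\|F\|_F^2\,\mathcal L(0))$. The right side has $L^2$ norm at most $Cp$. The exceptional events therefore contribute at most $Cp\,(n^{-4}+e^{-(p+d)/2})^{1/2}\le C/d_*$. With (12), this proves Theorem 3.2. ∎

## C PROOF OF THEOREM 3.5

We keep $\lambda=1$. We first use a finite number $m_d$ of noise samples, with $m_d=m$ if $m<\infty$ and $m_d\to\infty$ otherwise. Since $d_*\asymp d$, the errors in Theorem 3.2 and Lemma B.2 tend to zero. It remains to find the limits of $\Phi$ and its derivatives.

**Symmetry.** Permuting the noise samples within a level, together with the corresponding components, fixes every $f_{w,e}$. Hence $\Psi$ preserves the matrices invariant under these permutations. With $P=\mathbf1\mathbf1^T/m_d$, they have the form

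$$K=K^\parallel\otimes P+K^\perp\otimes(I-P),\qquad K^\perp\text{ diagonal}.$$

The fixed point is of this form, and so is $\Theta$. In the coordinates $(K^\parallel,K^\perp,\kappa)$, the maps $\Psi=\Psi_d$ contract one fixed compact metric space by a common factor $1-c$. If $m=1$, we drop the coordinate $K^\perp$, which is then only an abbreviation in (4).

**A potential.** For invariant $\Theta\succ0$ and numbers $c_e>0$, put $T=\sum_ep_ec_eT_e$ and

$$J_d(\Theta,c)=\frac1p\log\det\big(I+\Theta^{1/2}T\Theta^{1/2}\big).$$

This function is concave in $\Theta$ and, separately, in $c$. Its differential is

$$\frac1p\operatorname{tr}[(T-TGT)\,\mathrm d\Theta]+\sum_e\frac{p_e}p\operatorname{tr}(T_eG)\,\mathrm dc_e .$$

At $c_e=(1+\kappa_e)^{-1}$, the outputs of $\Psi_d$ therefore satisfy

$$\hat K^\parallel=\frac pn\,\partial_{\Theta^\parallel}J_d,\qquad(m_d-1)\hat K^\perp=\frac pn\,\partial_{\Theta^\perp}J_d,\qquad\hat\kappa_e=\frac p{p_e}\,\partial_{c_e}J_d.\tag{13}$$

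**Lemma C.1.** *With $V_r=\sum_e\omega_ec_eb_{re}b_{re}^T$, we have pointwise*

$$J_d\to J=\sum_r\psi_r^{-1}\log\det(I+\psi_rH_rV_r).$$

*A term means $\operatorname{tr}(H_rV_r)$ if $\psi_r=0$, and $0$ if $\psi_r=\infty$.*

*Proof.* Let $\mathcal I_r$ be the standard isometry from symmetric $r$-tensors to the $r$-th Hermite chaos. For a unit vector $\hat w$, it maps $\hat w^{\otimes r}$ to the $r$-th orthonormal Hermite polynomial of $\langle\hat w,y\rangle$. If $y,y'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, Mehler's formula reads

$$\mathbb E[\mathcal I_r(U)(y)\,\mathcal I_{r'}(U')(y')]=\mathbf1\{r=r'\}\,\rho^r\langle U,U'\rangle.\tag{14}$$

Let $\mathcal B_r$ be an orthonormal basis of the traceless symmetric $r$-tensors. Its size is $D_r\sim d^r/r!$. Put $\hat w=w/\|w\|$. For $U\in\mathcal B_r$, the function $\langle U,\hat w^{\otimes r}\rangle$ is a spherical harmonic of degree $r$, so different degrees are orthogonal. Within one degree, Wick's formula and polar coordinates give

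$$\mathbb E[\langle U,\hat w^{\otimes r}\rangle\langle U',\hat w^{\otimes r}\rangle]=\tau_r\langle U,U'\rangle,\qquad\tau_r=\frac{r!}{d(d+2)\cdots(d+2r-2)} .$$

The mean squared distance from $\hat w^{\otimes r}$ to its traceless part is thus $1-D_r\tau_r\to0$. Fix $r_0$ and define

$$f^\circ_{w,e}=\sum_{r\le r_0}\sum_{U\in\mathcal B_r}\langle U,\hat w^{\otimes r}\rangle\,\phi_{rUe},\qquad\phi_{rUe}=\big(m_d^{-1/2}\,b_{re}(l)\,\mathcal I_r(U)(y_{lj})\big)_{l,j}.$$

Since $f_{w,e}$ is Lipschitz in $w$ and $\|w\|\to1$ in $L^2$,

$$\limsup_d\mathbb E\|f_{w,e}-f^\circ_{w,e}\|^2\le\sum_{r>r_0}\|b_{re}\|^2 .$$

We have $\|ff^*-f^\circ f^{\circ*}\|_1\le\|f-f^\circ\|(\|f\|+\|f^\circ\|)$. Also, $\log\det(I+\cdot)$ is $1$-Lipschitz in trace norm on positive operators. So replacing $f$ by $f^\circ$ changes $J_d$ by an amount that vanishes as $d\to\infty$ and then $r_0\to\infty$.

After this replacement, $T=\sum_{r,U,e}p_ec_e\tau_r\,\phi_{rUe}\phi_{rUe}^*$. Distinct copies $y_{lj}$ and $y_{l'j'}$ have correlation $a_la_{l'}$. By (14),

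$$\langle\phi_{rUe},\Theta\phi_{r'U'e'}\rangle=\mathbf1\{r=r',\,U=U'\}\ b_{re}^TH_rb_{re'},$$

where $H_r$ is formed with $m_d$. The modified potential is therefore

$$\sum_{r\le r_0}\frac{D_r}p\log\det\Big(I+p\tau_rH_r\sum_e\frac{p_e}pc_eb_{re}b_{re}^T\Big).$$

Now use $p\tau_r\to\psi_r$ and $D_r\tau_r\to1$, and let $r_0\to\infty$. ∎

If differentiable concave functions converge pointwise on an open convex set to a differentiable function, their gradients converge (Rockafellar, 1970, Theorem 25.7). Apply this separately in $\Theta$ and in $c$. Summing over $r$ with $\psi_r<\infty$,

$$\mathrm dJ=\sum_r\operatorname{tr}(Z_r\,\mathrm dH_r)+\sum_{r,e}\omega_e\,b_{re}^T(H_r^{-1}+\psi_rV_r)^{-1}b_{re}\,\mathrm dc_e .$$

By (13), $\Psi_d$ converges pointwise to the map defined by (4). The limit is again a contraction with factor $1-c$. It has a unique fixed point, and the fixed points of $\Psi_d$ converge to it. Since $C_1$ can be enlarged at will, (4) has no other nonnegative solution.

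**The loss.** Evaluate $\Theta$ and $c$ at the fixed point. By symmetry, $\Phi=\langle g_o,Gg_o\rangle$ for any $o$. The variational formula for ridge regression gives

$$\Phi=\min\Big\{\Big\|\Theta^{1/2}\Big(g_o+\sum_e\mathbb E_w[\alpha_e(w)f_{w,e}]\Big)\Big\|^2+\sum_e\frac{\mathbb E\alpha_e^2}{p_ec_e}\Big\},\tag{15}$$

where the minimum is over square-integrable functions $\alpha_e$. For $\zeta\in\mathbb R^L$, put $f_\zeta=(m_d^{-1/2}\zeta_l\,y_{lj}(o))_{l,j}$. Expanding $y_{lj}$ shows that $\|\Theta^{1/2}(g_o+f_\zeta)\|^2=\mathcal Q(\zeta)$, formed with $m_d$. Gaussian integration by parts gives $\chi_e(1)=b_{1e}$, and shows that the bounded function $\chi_e$ is continuous on $(0,\infty)$.

*Upper bound.* Take $\alpha_e(w)=d\beta_ew(o)$. Its penalty tends to $\beta_e^2/(\psi_1\omega_ec_e)$. Integration by parts in $w$ gives

$$d\sqrt{\pi_l}\,\mathbb E_w[w(o)\sigma_{el}(\langle w,y\rangle)]=y(o)\,\chi_e(\|y\|/\sqrt d)_l .$$

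This differs from $y(o)\,b_{1e}(l)$ by a term vanishing in $L^2$. Hence $\limsup\Phi\le\Phi_\infty$.

*Lower bound.* Take the minimizer in (15). Project each component onto the span of $x(o)$ and the $z_{lj}(o)$. This orthogonal projection commutes with $\Theta$ and fixes $g_o$. By integration by parts, it maps the sum over $e$ to $f_\zeta$, where

$$\zeta=\sum_e\mathbb E[\alpha_e(w)\,w(o)\,\chi_e(\|w\|)].$$

The first term of (15) is thus at least $\mathcal Q(\zeta)$.

If $\psi_1=\infty$, then $\zeta$ lies in the span of the $b_{1e}$ by assumption. Dropping the penalty gives $\liminf\Phi\ge\Phi_\infty$.

If $\psi_1<\infty$, comparison with $\alpha=0$ gives $\mathbb E\alpha_e^2\le Cd$. Put $\beta_e=\mathbb E[\alpha_e(w)w(o)]$, so that $\mathbb E\alpha_e^2\ge d\beta_e^2$. Since $d\,\mathbb E[w(o)^2\|\chi_e(\|w\|)-b_{1e}\|^2]\to0$, Cauchy–Schwarz gives $\zeta-\sum_e\beta_eb_{1e}\to0$. Again $\liminf\Phi\ge\Phi_\infty$.

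**Conclusion.** We have shown that $\Phi\to\Phi_\infty$ pointwise. By Lemma B.1, each derivative of $\Phi$ at the origin is within $Cs$ of its difference quotient with step $s$. Letting $d\to\infty$ and then $s\to0$ shows that the right derivatives of $\Phi_\infty$ exist and are the limits. Theorem 3.2, Lemma B.2 and (1) now give the claims along $m_d$.

Finally, let $m=\infty$. For fixed $d$, the coefficients of the quadratic train errors converge almost surely as the number of noise samples grows. Since $\lambda>0$, so do $\hat A$, the errors and the minimum loss. These are bounded in $L^2$ uniformly in the number of noise samples, by $\min\mathcal L\le\mathcal L(0)$ and the last paragraph of Appendix B. The convergence therefore holds in $L^1$. Choose $m_d\ge d$ so that the $L^1$ differences are at most $1/d$, and apply the result just proved. ∎

## D PROOFS OF COROLLARY 3.7 AND THEOREM 3.8

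Here $m=\infty$, so $K^\perp=0$ and $Y=I+u+v$. We write $K$ and $\Theta$ for $K^\parallel$ and $\Theta^\parallel$. A non-affine Lipschitz function is not a polynomial, so it has infinitely many nonzero Hermite coefficients. It also satisfies $\sum_rr\mu_r^2<\infty$.

### D.1 Proof of Corollary 3.7

Equations (4) and (5) become

$$K=\frac{\gamma B}{\lambda+SY+B\Theta},\qquad\Phi_\infty=\frac{a^2\Theta Y}{a^2\Theta+hY}.$$

At the origin, $\Theta=(1+K)^{-1}=\theta$. The equation for $\theta$ gives $1-\theta<\gamma$, so $\tau<1$.

Let a prime denote the derivative in $u$ or in $v$ at the origin. In both cases $Y'=1$ and $-\theta^2K'=\tau(S/B+\Theta')$. We have $\Theta'=\theta^2-\theta^2K'$ for $u$, and $\Theta'=1-\theta^2K'$ for $v$. Hence

$$\partial_u\Theta=\frac{\theta^2+\tau S/B}{1-\tau},\qquad\partial_v\Theta=\frac{1+\tau S/B}{1-\tau},\qquad\Phi_\infty'=\frac{a^2h\Theta'+a^4\theta^2}{(h+a^2\theta)^2}.$$

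This gives the train error. For the test error, also use $h+a^2\theta^2-(h+a^2\theta)^2=a^2h(1-\theta)^2$. ∎

### D.2 Proof of Theorem 3.8

Let $\varphi(\pi_1)$ be $\Phi_\infty(0,0)$ as a function of the first weight. Apply Lemma A.3 with $q=\pi_1\mathcal E_{{\rm train},1}$ and $b=1$, and let $d\to\infty$. For every $s>0$,

$$\frac{\varphi((1+s)\pi_1)-\varphi(\pi_1)}{s\pi_1}\le\varepsilon_{{\rm train},1}\le(1+s)\,\frac{\varphi((1+s)\pi_1)-\varphi(\pi_1)}{s\pi_1}.\tag{16}$$

So if $\varphi$ converges pointwise to a differentiable function $\varphi_0$ as $t_1\to0$, then $\varepsilon_{{\rm train},1}\to\varphi_0'(\pi_1)$.

Let $\sqrt\pi=(\sqrt{\pi_l})_l$. Minimizing $\mathcal Q$ over all of $\mathbb R^L$ and using $a^2+h=I$ gives

$$\varphi\ge(a\sqrt\pi)^T\big(I+h^{1/2}Kh^{1/2}\big)^{-1}(a\sqrt\pi).\tag{17}$$

Equality holds in (i) and (ii), because $\psi_1=\infty$ and the $b_{1e}$ span $\mathbb R^L$.

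**Part (i).** Define $B$ and $S$ as in Corollary 3.7, with $b_{r1}$ in place of $\mu_r$. Put $x=(\lambda+S)/B$. Since $(1-a_1^{2r})/h_1\le r$ and tends to $r$, dominated convergence and the hypothesis on $\lambda$ give $x/h_1\to\bar r$. Equation (4) reads

$$xK=\gamma-1+\frac1{1+K}.$$

If $\gamma>1$, then $K\to\infty$ and $xK\to\gamma-1$. If $\gamma\le1$, then $xK^2\le1$ and $xK\to0$. Thus $h_1K\to(\gamma-1)_+/\bar r$. By (17), $\varphi_0(\pi_1)=\pi_1/(1+(\gamma-1)_+/\bar r)$, which proves (i).

**Part (ii).** Here $\gamma\to\infty$. With $c_e=(\lambda+\kappa_e)^{-1}$, equation (4) gives $K=\gamma\sum_{r>r_*}a^rV_ra^r$ and

$$1=c_e\Big(\lambda+\sum_{r>r_*}b_{re}^T(I-a^{2r})b_{re}\Big)+c_e\sum_{r>r_*}b_{re}^Ta^r\Theta a^rb_{re}.$$

The last term is at most $\operatorname{tr}(\Theta K)/(\gamma\omega_e)\le L/(\gamma\omega_e)\to0$. Level $1$ contributes $O(h_1^{2-2\nu})$ to the first bracket, so that bracket tends to $S_e>0$. Hence $c_e\to1/S_e$.

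It follows that $h^{1/2}Kh^{1/2}=D(\Xi+o(1))D$, where $D$ is diagonal with entries $\sqrt{\gamma\pi_l}\,h_l^{1-\nu}$. The spanning hypothesis gives $\Xi\succ0$. Let $E$ be the matrix with a $1$ in position $(1,1)$ and zeros elsewhere. Then $D^{-1}\to(\bar\gamma\pi_1)^{-1/2}E$, and

$$\big(I+h^{1/2}Kh^{1/2}\big)^{-1}=D^{-1}\big(D^{-2}+\Xi+o(1)\big)^{-1}D^{-1}.$$

Put $\vartheta=(\Xi^{-1})_{11}$, which does not depend on $\pi_1$. The Sherman–Morrison formula and (17) give

$$\varphi_0(\pi_1)=\frac{\pi_1\vartheta}{\vartheta+\bar\gamma\pi_1}.$$

Its derivative is $(1+\pi_1\bar\gamma/\vartheta)^{-2}$, which proves (ii).

**Part (iii).** For $r>r_*$ we have $\psi_r=0$ and $H_r\succeq I-a^{2r}$. Hence $\kappa_e\ge S_e>0$. Since $Z_r\preceq V_r$, for each fixed $\pi_1$ we get

$$h_1K_{11}\le\gamma h_1\sum_r(V_r)_{11}=O(\gamma h_1^{2-2\nu})\to0 .$$

Every $U\succ0$ satisfies $x^TU^{-1}x\ge x_1^2/U_{11}$. So (17) gives $\liminf\varphi(\pi_1)\ge\pi_1$ for every $\pi_1>0$. Taking $\beta=0$ in (5) gives $\varphi(\pi_1)\le\sum_l\pi_l$. By (16),

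$$\liminf\varepsilon_{{\rm train},1}\ge\frac{(1+s)\pi_1-\sum_l\pi_l}{s\pi_1}.$$

Letting $s\to\infty$ proves (iii). ∎
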